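# Preserving Graph Diffusions Beyond Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank values between any $k$ nodes of a graph can be reproduced exactly by a weighted directed graph on those nodes and one extra node. We ask what happens when the geometric walk length of PageRank is replaced by another distribution. For every distribution without gaps (its positive lengths start at 1 and skip no value), we show that the worst-case number of extra nodes, divided by $k$, tends to $d-1$. Here $d\le\infty$ is the order of the shortest linear recurrence with *nonnegative* coefficients satisfied by the probabilities of the positive lengths. In particular, within this class only PageRank, up to rescaling and a one-step limiting case, can be preserved with $o(k)$ extra nodes, whether exactly or to every fixed additive accuracy. For the heat kernel, and for the average of two distinct PageRanks, no function of $k$ bounds the size needed for exact preservation. For these two diffusions we also give tight bounds on approximate preservation.

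## 1. Introduction

Suppose we want to tune a clustering or ranking method on a small stand-in for a large graph $G$. If the method is driven by random-walk similarities, the stand-in should give the sampled nodes the similarities they have in $G$. Vattani, Chakrabarti and Gurevich (2011) showed that this is almost free when similarity means personalized PageRank. For any sample $S$, a weighted graph on $S$ and a single sink preserves all values between nodes of $S$.

**Other Measures.** PageRank is one member of a family. Any distribution $c=(c_0,c_1,\dots)$ defines a *diffusion*: draw a length $t$ with probability $c_t$, walk $t$ steps from $u$, and score $v$ by the probability of ending there. Geometric lengths give PageRank and Poisson lengths give the heat kernel (Chung, 2007). Other choices include truncated walks and averages over the restart probability (Boldi, 2005; Baeza-Yates et al., 2006). Which of these can be preserved by a small graph, and how many extra nodes does each need?

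**Counting Parameters.** A graph on $k$ sampled nodes and a sink has $k^2$ free weights, and there are $k^2$ scores to match. Counting parameters therefore reveals no obstacle for any diffusion. Long paths are not an obvious obstacle either, since the score that a long path creates between its ends can be imitated by one light edge. The obstacle appears when walks enter the path after different numbers of steps, because the same imitation must then serve all of them. This leads to the *order* $d$ of the diffusion, the least $d\ge1$ for which there are $a_1,\dots,a_d\ge0$ with

$$c_{d+1+j}=\sum_{s=1}^{d}a_s\,c_{s+j}\qquad\text{for all } j\ge 0. \tag{1}$$

If there is no such recurrence, $d=\infty$. PageRank has order 1.

**Results.** We assume throughout that $c$ has no gaps: $c_1>0$, and $c_t=0$ implies $c_{t+1}=0$ for $t\ge1$. We prove the following.

(1) If $d<\infty$, exact preservation can require $(d-1)k-O(\sqrt k)$ extra nodes. If $d=\infty$, the number is superlinear in $k$. Allowing a small fixed additive error does not change the leading constant, in the limit as that error tends to zero (Section 4).

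(2) If $d<\infty$, then $(d-1)k+1$ extra nodes always suffice, and the graph is found by solving one linear system. So a sublinear number of extra nodes suffices only for order 1, which is essentially PageRank (Section 5).

(3) If the ratios $c_{t+1}/c_t$ are eventually monotone but not eventually constant, exact preservation requires unboundedly many extra nodes for a sample of fixed size. For a mixture of PageRanks with different restart probabilities, three sampled nodes are enough (Sections 4 and 6).

(4) For large $k$ and small additive error $\epsilon$, the heat kernel at a fixed temperature needs $(1\pm o(1))\,k\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ extra nodes. A fixed mixture of two distinct PageRanks needs $\Theta(k\log(1/\epsilon))$ (Section 6).

All lower bounds are worst-case. They hold for unweighted directed inputs and for weighted undirected inputs, against arbitrary weighted directed outputs.

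## 2. Related Work

The closest result is Theorem 4 of Vattani et al. (2011), which is the PageRank case of our upper bound. We also take the sink and source nodes from their paper. Their node removal computes a Schur complement, as do stochastic complementation (Meyer, 1989) and Kron reduction (Dörfler & Bullo, 2013). These methods apply to matrix inverses. We know of no earlier determination of the number of extra nodes for other diffusions.

Extra nodes are a familiar resource in vertex sparsification for cuts and flows (Hagerup et al., 1998; Chuzhoy, 2012). Minimum cuts between $k$ terminals can always be preserved exactly by a graph whose size depends only on $k$. We show that the analogous statement fails for the heat kernel. Fornace and Lindsey (2025) compress reversible continuous-time chains onto selected states and bound the error in the heat semigroup by an instance-dependent Nyström error. We instead fix the error and determine the worst-case size.

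Diffusions with general length distributions were studied by Baeza-Yates et al. (2006) and are surveyed by Gleich (2015). PageRank has been characterized by ranking axioms (Altman & Tennenholtz, 2005). Our characterization is by the size of the graphs that preserve it.

Nonnegative recurrences, and their link with polyhedral cones, are classical in the theory of positive realizations and phase-type distributions (O'Cinneide, 1990; Roitman & Rubinstein, 1992; Benvenuti & Farina, 2004). Our companion-matrix construction and our use of extreme points follow that tradition. There, however, an entire transfer function is prescribed. Here only one number per pair of nodes is prescribed, and the main task is to show that these numbers determine how long the walk takes. Lemma 5 uses the ladder-height argument for random walks (Feller, 1971, Ch. XII).

## 3. Preliminaries

Graphs are finite, weighted and directed, may have self-loops, and have positive out-weight at every node. Let $W_G$ be the row-stochastic transition matrix of $G=(V,E)$. The score of $v$ from $u$ is $\mathbf p^G_u(v)=\sum_{t\ge0}c_tW_G^t(u,v)$. The term $t=0$ does not depend on the graph, so we work with

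$$K_G=\sum_{t\ge1}c_tW_G^t .$$

A set in the second argument of a matrix means summation over that set.

Nodes of the sample $S\subseteq V$ are *terminals*. A graph $H$ containing $S$ is an *$\epsilon$-preserver* of $(G,S)$ if $|K_H(u,v)-K_G(u,v)|\le\epsilon$ for all $u,v\in S$. Its other nodes are *extra*. Let $N(k,\epsilon)\le\infty$ be the least number such that every $(G,S)$ with $|S|=k$ has an $\epsilon$-preserver with at most that many extra nodes. Put $N(k)=N(k,0)$.

Let $D=\sup\{t:c_t>0\}$, and put $c_\infty=0$. Then $d\le D$, because for finite $D$ the recurrence (1) of order $D$ holds with zero coefficients. We call $c$ *geometric* if $d=1$, that is, if $c_{t+1}=\beta c_t$ for all $t\ge1$ and some $0\le\beta<1$. For $\beta>0$, $K_G$ is then a fixed multiple of the corresponding matrix for PageRank with restart probability $1-\beta$. The limiting case $\beta=0$ is the one-step walk.

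To control errors we use

$$\eta(\epsilon)=\epsilon+\sup\Big\{\sum_{t\ge1}y_tc_{t+s}\;:\;s\ge0,\ 0\le y_t\le1,\ \sum_{t\ge1}y_tc_t\le\epsilon\Big\}.$$

For every finite $h\le D$, the supremum is at most $\epsilon/\min_{1\le t\le h}c_t+\sum_{t>h}c_t$. Hence $\eta(\epsilon)\to0$ as $\epsilon\to0$. If $D=\infty$ and $c$ is eventually nonincreasing, the ratios $c_{t+s}/c_t$ with $t\ge1$ are bounded, so $\eta(\epsilon)=O(\epsilon)$.

If $H$ is an $\epsilon$-preserver and $u,v$ are terminals with $K_G(u,v)=0$, then

$$\sum_{t\ge1}c_{t+s}W_H^t(u,v)\le\eta(\epsilon)\quad(s\ge0),\qquad\quad W_H^t(u,v)\le\frac{\epsilon}{c_t}\quad(1\le t\le D). \tag{2}$$

## 4. Lower bounds

In this section we prove two theorems. The first bounds the number of extra nodes in terms of the order.

**Theorem 1.** *Let $T\le d$ be a positive integer.*

*(a) $N(k)\ge(T-1)k-O(\sqrt k)$, where the constant depends on $c$ and $T$.*

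*(b) For every $\gamma>0$ there is an $\epsilon>0$ such that $N(k,\epsilon)\ge(T-1-\gamma)k$ for all large $k$.*

The second shows that often there is no bound at all.

**Theorem 2.** *We have $N(k)=\infty$ for all large $k$ in each of the following cases.*

*(a) $D=\infty$, and the ratios $c_{t+1}/c_t$ are eventually monotone but not eventually constant.*

*(b) $d=\infty$, and $(c_t)_{t\ge1}$ satisfies a linear recurrence with constant real coefficients.*

*In case (a), if the ratios are monotone on all of $t\ge1$ and $c_2<c_1$, then $N(3)=\infty$.*

Both follow from three lemmas. Lemma 3 extracts information about passage times from the scores. Lemma 4 shows that forced passage times cost nodes. Lemma 5 says when they are forced.

### 4.1. Measuring passage times

The gadget $\Gamma(T,L,m)$ is an unweighted directed graph with two kinds of parts.

- There are $m$ *tracks* of $m+1$ terminals each. The terminals in position $\ell$ form the layer $A_\ell$, for $0\le\ell\le m$. Each $v\in A_\ell$ with $\ell<m$ is joined to the next terminal $v^+$ of its track by a path of $T$ edges, whose inner nodes are private non-terminals. We call $(v,v^+)$ a *link*. The nodes of $A_m$ point to a non-terminal with a self-loop.
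- For each $\ell<m$ there is a *probe*: a path $q_L\to\dots\to q_1$ of $L$ new terminals, with an edge from $q_1$ to every node of $A_\ell$.

The gadget has $m(m+L+1)$ terminals and $m^2$ links.

A *delay* is a nonnegative sequence $x=(x_t)_{t\ge1}$ of sum at most 1. For a given $T$, write

$$E_j(x)=\sum_{t\ge1}x_tc_{t+j}-c_{T+j}.$$

Finally, let $B=\{t\ge1:c_t\ge c_1\}$, which is finite, and let $b=\max B$.

**Lemma 3.** *Let $L\ge2b-1$ and $m\ge1$. There is a constant $C=C(c,L,m)$, independent of $T$ and $\epsilon$, with the following property. Let $H$ be an $\epsilon$-preserver of $\Gamma(T,L,m)$ and let $(v,v^+)$ be a link. Let $x_t$ be the probability that the walk in $H$ from $v$ first visits $v^+$ at time $t$. Then $|E_j(x)|\le C\eta(\epsilon)$ for $0\le j\le L$.*

*Proof.* Write $G=\Gamma(T,L,m)$, $W=W_H$ and $\eta=\eta(\epsilon)\ge\epsilon$. Implied constants depend only on $c,L,m$. Let $v\in A_\ell$, and consider the probe of that layer. Put $Q_0=A_\ell$ and $Q_i=\{q_i\}$. For $i\le i'$ we have $K_G(u,u')=0$ whenever $u\in Q_i$ and $u'\in Q_{i'}$, so (2) applies to these pairs. We first show that $H$ nearly copies the probe.

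*Step 1: the nodes $q_i$ with $b\le i\le L$.* Run the walk $X$ in $H$ from $q_i$. For $t\in B$, let $\theta_t\le\infty$ be its first time in $Q_{i-t}$. By the strong Markov property and (2), later visits contribute at most $m\eta$ to $K_H(q_i,Q_{i-t})$. Since $K_G(q_i,Q_{i-t})=c_t$, we get $\mathbb E[c_{\theta_t}]\ge c_t-O(\eta)$. Hence

$$\mathbb E\Big[\sum_{t\in B}c_t-\sum_{t\in B}c_{\theta_t}\Big]\le O(\eta).$$

The finite $\theta_t$ are distinct positive integers. So the bracket is nonnegative, and unless $\{\theta_t:t\in B\}=B$ it is at least the positive constant $c_1-\max\{c_t:t\ge1,\ t\notin B\}$. Thus $t\mapsto\theta_t$ is a permutation of $B$ with probability $1-O(\eta)$.

If this permutation is not the identity, there are $t<t'$ with $\theta_{t'}<\theta_t$. The walk then passes from $Q_{i-t'}$ to $Q_{i-t}$ within its first $b$ steps. Since $b\le D$, (2) and a union bound show that this has probability $O(\epsilon)$. Therefore, from $q_i$,

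$$X_1\in Q_{i-1}\ \text{ and }\ X_b\in Q_{i-b}\quad\text{with probability }1-O(\eta). \tag{3}$$

*Step 2: the nodes $q_i$ with $1\le i<b$.* Start at $q_{i+b}$, which exists because $L\ge2b-1$. By (3), $X_b=q_i$ and $X_1=q_{i+b-1}$ with probability $1-O(\eta)$. Applying (3) at $q_{i+b-1}$ gives $X_{b+1}\in Q_{i-1}$ with probability $1-O(\eta)$. Hence

$$W(q_i,Q_{i-1})\ge\Pr[X_b=q_i,\ X_{b+1}\in Q_{i-1}]\ge1-O(\eta).$$

So $W(q_i,Q_{i-1})\ge 1-O(\eta)$ for all $1\le i\le L$.

*Step 3: entering the layer.* For $u\in A_\ell$ we have $c_1W(q_1,u)\le K_H(q_1,u)\le c_1/m+\epsilon$. The $m$ values $W(q_1,u)$ sum to $1-O(\eta)$, so each is $1/m\pm O(\eta)$. Consequently the first $j$ steps from $q_j$ in $H$ are within total variation distance $O(\eta)$ of the first $j$ steps in $G$.

*Step 4: reading the scores.* The quantity $\sum_{t\ge1}c_t\mathbf 1[X_t=v^+]$ lies in $[0,1]$. So for $1\le j\le L$, Step 3 and the Markov property give

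$$K_H(q_j,v^+)=\frac1m\sum_{u\in A_\ell}\sum_{t\ge1}c_{t+j}W^t(u,v^+)\pm O(\eta).$$

By (2), each $u\ne v$ contributes at most $\eta$. Also $K_G(q_j,v^+)=c_{T+j}/m$. Therefore

$$\sum_{t\ge1}c_{t+j}W^t(v,v^+)=c_{T+j}\pm O(\eta).$$

This also holds for $j=0$, since $K_G(v,v^+)=c_T$. Splitting at the first visit to $v^+$, the left side equals

$$\sum_{s\ge1}x_s\Big(c_{s+j}+\sum_{t\ge1}c_{t+s+j}W^t(v^+,v^+)\Big).$$

The inner sum is at most $\eta$ by (2), which proves the lemma. ∎

### 4.2. Rigid lengths

Call $T$ *$(L,\delta)$-rigid* if every delay with $|E_j(x)|\le\delta$ for $0\le j\le L$ has $x_T\ge0.9$. Increasing $L$ preserves rigidity.

**Lemma 4.** *Let $L,m,C$ be as in Lemma 3, and let $T\le D$ be $(L,\delta)$-rigid. If $C\eta(\epsilon)\le\delta$ and $\epsilon\le\frac12\min_{1\le t\le T}c_t$, then for every $k$,*

$$N(k,\epsilon)\ \ge\ Tm^2\Big\lfloor\frac{k}{m(m+L+1)}\Big\rfloor-k .$$

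*Proof.* Let $G$ consist of $\lfloor k/(m(m+L+1))\rfloor$ disjoint gadgets. Any remaining terminals have no incoming edges and point to a non-terminal with a self-loop. Let $H$ be an $\epsilon$-preserver and $W=W_H$. Lemma 3 applies to each gadget, so by rigidity $W^T(v,v^+)\ge0.9$ for every link.

For each $0\le s<T$, averaging over the position at time $T-s$ gives a node $z(v,s)$ of $H$ with

$$W^s\big(z(v,s),v^+\big)\ge0.9.$$

It suffices to show that all these nodes are distinct.

Suppose $z(v,s)=z(u,s')$ with $s\le s'$. With probability at least $0.8$, the walk from this node is at $v^+$ at time $s$ and at $u^+$ at time $s'$. If $s=s'$, this forces $u=v$. Otherwise put $r=s'-s$, so that $1\le r<T$ and $W^r(v^+,u^+)\ge0.8$. Then $K_H(v^+,u^+)\ge0.8c_r>\epsilon$, so $K_G(v^+,u^+)>0$. Thus $u^+$ lies strictly after $v^+$ on the same track.

In particular, $v^+$ has a successor $v^{++}$. With probability at least $0.7$, the walk from $v^+$ is at $u^+$ at time $r$ and at $v^{++}$ at time $T$. So $K_H(u^+,v^{++})\ge0.7c_{T-r}>\epsilon$, and $v^{++}$ lies strictly after $u^+$. But no terminal lies strictly between $v^+$ and $v^{++}$, a contradiction. ∎

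**Lemma 5.** *(a) If $T\le d$, the point mass at $T$ is the only delay with $E_j(x)=0$ for all $j\ge0$. Moreover, $T$ is $(L,\delta)$-rigid for some $L$ and some $\delta>0$.*

*(b) For any $T$ and $L$, if the point mass at $T$ is the only delay with $E_j(x)=0$ for $0\le j\le L$, then $T$ is $(L,\delta)$-rigid for some $\delta>0$.*

*Proof.* Suppose that $T\le d$, that $E_j(x)=0$ for all $j$, and that $x_T<1$. Define a walk $Z$ on $\{1,2,\dots,\infty\}$ with $Z_0=T$. From a finite state $z\ge T$, it moves to $z+t-T$ with probability $x_t$, and to $\infty$ with the remaining probability. The states $1,\dots,T-1$ and $\infty$ are absorbing. For each $j\ge0$, the equations $E_{z-T+j}(x)=0$ say that $c_{Z_n+j}$ is a bounded martingale.

Almost surely, $Z$ is absorbed below $T$ or tends to $\infty$. Indeed, if $x_t>0$ for some $t<T$, then from any state at most $R$ the walk is absorbed within $R$ steps with probability at least $x_t^R$. If there is no such $t$, the walk never decreases, and from a finite state it increases with probability $1-x_T>0$.

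Let $a_s$ be the probability of absorption at $s$. Since $c_t\to0$, bounded convergence gives

$$c_{T+j}=\sum_{s=1}^{T-1}a_sc_{s+j}\qquad(j\ge0).$$

For $T=1$ this contradicts $c_1>0$. For $T>1$ it is a recurrence (1) of order $T-1<d$, again a contradiction. This proves the first claim of (a).

The rigidity claims follow by compactness. If the claim in (a) fails, there are delays $x^{(n)}$ with $x^{(n)}_T<0.9$ and $|E_j(x^{(n)})|\le1/n$ for $j\le n$. If (b) fails, there are such delays with the bound holding for $j\le L$. A subsequence converges coordinatewise to a delay $x$ with $x_T\le0.9$. Because $c$ is summable, each $E_j$ converges along the subsequence. So $x$ solves the exact equations, contradicting uniqueness. ∎

*Proof of Theorem 1.* By Lemma 5(a), $T$ is $(L,\delta)$-rigid for some $L\ge2b-1$ and $\delta>0$. For any $m$, Lemma 4 then applies to all sufficiently small $\epsilon>0$.

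For (a), take $m=\lfloor\sqrt k\rfloor-L-1$ with $k$ large. This gives $N(k)\ge Tm^2-k=(T-1)k-O(\sqrt k)$.

For (b), fix $m$ with $Tm/(m+L+1)\ge T-\gamma/2$, and then fix $\epsilon$. The bound is at least $(T-1-\gamma/2)k-Tm^2$. ∎

*Proof of Theorem 2.* It suffices to find one $L\ge2b-1$ for which infinitely many $T$ satisfy the hypothesis of Lemma 5(b). Lemma 4 with $m=1$ then gives $N(k)\ge T-k$ for all those $T$ and all $k\ge L+2$.

(a) Choose $j\ge0$ such that the ratios are monotone for $t>j$. The points $P_t=(c_{t+j},c_{t+j+1})$, $t\ge1$, together with the origin, form a compact set. If its convex hull had finitely many extreme points, the slopes of the $P_t$ would attain both a maximum and a minimum. Being monotone, they would then be eventually constant. So $P_T$ is extreme for infinitely many $T$.

Monotonicity of the ratios and $c_t\to0$ imply that $c$ is eventually strictly decreasing. Hence for large $T$ we have $P_t\ne P_T$ for all $t\ne T$. The equations $E_j(x)=E_{j+1}(x)=0$ say that $\sum_tx_tP_t=P_T$, with the missing mass placed at the origin. For large $T$ with $P_T$ extreme, this forces $x_T=1$. Take $L=\max(j+1,2b-1)$.

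Under the additional assumptions, $j=0$ and $c_1>c_2>\cdots$. So $b=L=1$, and $k=3$ suffices.

(b) If the recurrence has order $r$, the sequence $(E_j(x))_{j\ge0}$ satisfies the same recurrence. It therefore vanishes identically once its first $r$ terms do. By Lemma 5(a), $L=\max(r,2b-1)$ works for every $T$. ∎

**Undirected Inputs.** Number the nodes of the graph in Lemma 4 so that every edge other than a self-loop goes to a larger number. Give each edge leaving node $i$ the weight $R^i$, and forget the directions. As $R\to\infty$, the transition matrix of this undirected graph tends to $W_G$, and its scores tend to those of $G$. So for $\epsilon>0$ and large $R$, each of its $(\epsilon/2)$-preservers is an $\epsilon$-preserver of $G$. We only use Lemma 4 with $\epsilon>0$, so all our lower bounds hold for weighted undirected inputs too.

### 4.3. The role of normalization

Lemma 3 relies on the weights being probabilities. This is unavoidable: with arbitrary nonnegative weights, PageRank is not the only diffusion that is cheap to preserve.

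**Observation 6.** *Let $c$ have generating function $f(z)=(3-\sqrt{9-8z})/2$. Then $N(3)=\infty$. Yet for every $(G,S)$ there is a nonnegative $S\times S$ matrix $A$, with unrestricted row sums, such that $\sum_tc_tA^t=(K_G)_{SS}$.*

*Proof.* We have $c_0=0$, $c_1=2/3$ and $c_{t+1}/c_t=4(2t-1)/(9(t+1))$, so Theorem 2 gives $N(3)=\infty$.

Since $f=\frac23z+\frac13f^2$, the matrices $K=K_G$ and $W=W_G$ satisfy $K=\frac23W+\frac13K^2$. Let $U=V\setminus S$ and $A=W_{SS}+\frac12K_{SU}K_{US}$. Then $K_{SS}=\frac23A+\frac13K_{SS}^2$.

The iterates $Y_0=0$, $Y_{n+1}=\frac23A+\frac13Y_n^2$ increase to $\sum_tc_tA^t$ and stay entrywise below $K_{SS}$. In the maximum row sum norm, $\|K_{SS}\|\le1$, so $\|K_{SS}-Y_{n+1}\|\le\frac23\|K_{SS}-Y_n\|$. Hence the limit is $K_{SS}$. ∎

## 5. Preserving diffusions of finite order

We now match the leading term of Theorem 1.

### 5.1. Constructing the preserver

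**Theorem 7.** *If $d<\infty$, every $(G,S)$ has an exact preserver with $(d-1)|S|+1$ extra nodes. Given the coefficients in (1), it can be computed with a number of arithmetic operations polynomial in $|V|$ and $d$.*

Write $W=W_G$ and $U=V\setminus S$. For $u,v\in S$, let $F_t(u,v)$ be the probability that the walk from $u$ first returns to $S$ at time $t$, and does so at $v$. Thus $F_1=W_{SS}$ and $F_t=W_{SU}W_{UU}^{t-2}W_{US}$ for $t\ge2$. Cutting a walk at its visits to $S$ gives

$$(K_G)_{SS}=\sum_{n\ge1}\ \sum_{t_1,\dots,t_n\ge1}c_{t_1+\dots+t_n}F_{t_1}\cdots F_{t_n}. \tag{4}$$

The algorithm replaces each excursion outside $S$ by a mixture of excursions of length at most $d$. Excursions with the same destination share one path of extra nodes. Let $M$ be the $d\times d$ companion matrix with $M(s,s+1)=1$ for $s<d$, last row $(a_1,\dots,a_d)$, and zeros elsewhere. Let $\pi_t$ be the first row of $M^{t-1}$.

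> **Algorithm 1** ShortenExcursions
>
> **Input:** $G$, $S$, and the coefficients $a_1,\dots,a_d$.
> **Output:** an exact preserver $H$.
>
> 1. Compute $F'_s=\sum_{t\ge1}\pi_t(s)F_t$ for $1\le s\le d$.
> 2. For each $v\in S$, create a path $v^{(d-1)}\to\dots\to v^{(1)}\to v^{(0)}=v$ with edges of weight 1.
> 3. For $u,v\in S$ and $1\le s\le d$, add an edge $u\to v^{(s-1)}$ of weight $F'_s(u,v)$.
> 4. Add a node SINK with a self-loop. Join each $u\in S$ to it with the weight that brings the out-weight of $u$ to 1.

Correctness rests on the following lemma.

**Lemma 8.** *We have $\sum_sa_s<1$. Each $\pi_t$ is nonnegative with sum at most 1, and*

$$c_{t+j}=\sum_{s=1}^d\pi_t(s)\,c_{s+j}\qquad(t\ge1,\ j\ge0).$$

*Proof.* Put $\sigma_s=\sum_{t\ge s}c_t$. Summing (1) over $j$ gives $\sigma_{d+1}=\sum_sa_s\sigma_s\ge\sigma_d\sum_sa_s$. Since $d\le D$, we have $c_d>0$ and so $\sigma_d>\sigma_{d+1}$. Hence $\sum_sa_s<1$, and $M$ and its powers are substochastic.

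By (1), $M$ maps the column $(c_{1+j},\dots,c_{d+j})$ to $(c_{2+j},\dots,c_{d+1+j})$. Apply it $t-1$ times and read the first coordinate. ∎

*Proof of Theorem 7.* By Lemma 8, $F'_s\ge0$ and $\sum_sF'_s\le\sum_tF_t$ entrywise. The latter matrix is substochastic, so all weights in $H$ are nonnegative. The first-return matrices of $H$ are $F'_1,\dots,F'_d$, followed by zeros.

Applying Lemma 8 to one index at a time gives

$$c_{t_1+\dots+t_n}=\sum_{s_1,\dots,s_n}\pi_{t_1}(s_1)\cdots\pi_{t_n}(s_n)\,c_{s_1+\dots+s_n}.$$

Substitute this in (4) and sum over the $t_i$ first, which is allowed because all terms are nonnegative. The result is (4) for $H$. So $(K_H)_{SS}=(K_G)_{SS}$.

Finally, $F'_1,\dots,F'_d$ form the first block row of

$$\sum_{t\ge1}M^{t-1}\otimes F_t=I\otimes W_{SS}+(M\otimes W_{SU})\,(I-M\otimes W_{UU})^{-1}(I\otimes W_{US}).$$

The inverse exists because every row of $M^d$ has sum at most $\sum_sa_s<1$. ∎

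For PageRank, $M$ is the scalar $1-\alpha$, and we recover the construction of Vattani et al. (2011). Theorems 1 and 7 together give the classification.

**Corollary 9.** *For every diffusion without gaps, $\lim_{k\to\infty}N(k)/k=d-1$. The following are equivalent:*

*(i) $c$ is geometric;*

*(ii) $N(k)\le1$ for all $k$;*

*(iii) $N(k,\epsilon)=o(k)$ for every fixed $\epsilon>0$.*

*Proof.* The limit follows from Theorems 1(a) and 7. Theorem 7 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. If $d\ge2$, Theorem 1(b) with $T=2$ contradicts (iii). ∎

### 5.2. Preserving global scores

The source node of Vattani et al. carries over. Add to $G$ a terminal SOURCE, with no incoming edges, whose transition row is the average of the rows of $W$ indexed by $U$. Its score at $v\in S$ is $|U|^{-1}\sum_{u\in U}\mathbf p^G_u(v)$. Run Algorithm 1 and delete the unused path into SOURCE. At the cost of this one node, the output also determines the global score $|V|^{-1}\sum_{u\in V}\mathbf p^G_u(v)$ of every $v\in S$.

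## 6. Particular diffusions

**Truncated Walks.** If $D<\infty$, then $d=D$. Indeed, (1) with $j=D-d$ forces all $a_s=0$, and then $c_{d+1}=0$. So truncating PageRank after $D\ge2$ steps raises the number of extra nodes from one to about $(D-1)k$.

**Oscillating Weights.** The signs in (1) matter. Let $c_t\propto\beta^t(2+\cos2\pi\omega t)$ with $0<\beta<1$. This sequence always satisfies a real recurrence of order 3. If (1) holds, then $\beta$ and $\beta e^{2\pi i\omega}$ both solve $\sum_sa_sz^{s-d-1}=1$. Comparing real parts shows that $(d+1-s)\,\omega$ is an integer for some $1\le s\le d$.

If $\omega$ is rational with denominator $n$, this gives $d\ge n$, and $c_{t+n}=\beta^nc_t$ gives $d=n$. If $\omega$ is irrational, then $d=\infty$ and Theorem 2(b) applies.

**Heat Kernel and Mixtures.** The heat kernel $c_t=e^{-\tau}\tau^t/t!$ has ratios $\tau/(t+1)$. By Theorem 2, $N(k)=\infty$ for all large $k$, and $N(3)=\infty$ when $\tau<2$.

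A mixture of PageRanks has $c_t=\mathbb E[\alpha(1-\alpha)^t]$ for a random $\alpha\in(0,1)$. If $\alpha$ is not constant, the ratios are below 1 and are strictly increasing by Cauchy–Schwarz. So $N(3)=\infty$. This includes TotalRank (Boldi, 2005), where $\alpha$ is uniform.

These diffusions must therefore be approximated. The obvious method is to discard long excursions, and we show that it is asymptotically optimal for the heat kernel. Let $\lambda=\ln(1/\epsilon)/\ln\ln(1/\epsilon)$.

**Theorem 10.** *(a) For the heat kernel with fixed $\tau>0$, and every $0<\gamma<1$, there are $k_0$ and $\epsilon_0>0$ such that*

$$(1-\gamma)\lambda k\le N(k,\epsilon)\le(1+\gamma)\lambda k\qquad\text{for all }k\ge k_0,\ 0<\epsilon\le\epsilon_0.$$

*(b) For a fixed mixture, with positive weights, of two PageRanks with distinct restart probabilities, $N(k,\epsilon)=\Theta(k\log(1/\epsilon))$ uniformly over $k\ge3$ and sufficiently small $\epsilon>0$.*

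The proof needs an explicit form of rigidity. Put $\Delta_t=c_t-c_{t+1}$ and $\rho_t=\Delta_{t+1}/\Delta_t$.

**Lemma 11.** *Let $j\ge0$. Suppose that for $t>j$ the $\Delta_t$ are positive and decreasing and the $\rho_t$ are strictly monotone. Let $T\ge2$ and $n=T+j$. Then $T$ is $(j+1,\delta)$-rigid with $\delta=\Delta_n|\rho_n-\rho_{n-1}|/40$.*

*Proof.* Let $\mu=(\rho_{n-1}+\rho_n)/2\in(0,1)$. Let $\phi(t)=\pm(\mu c_t-c_{t+1})$, with the plus sign if $\rho_t$ decreases and the minus sign otherwise. Then

$$\phi(t)-\phi(t+1)=\pm\Delta_t(\mu-\rho_t).$$

This is negative for $j<t<n$ and positive for $t\ge n$. At $t=n-1$ and $t=n$ its absolute value is at least $20\delta$. Hence $\phi(t)\le\phi(n)-20\delta$ for all $t>j$ other than $n$, including $t=\infty$, where $\phi=0$.

If $|E_j(x)|\le\delta$ and $|E_{j+1}(x)|\le\delta$, then

$$\phi(n)-2\delta\ \le\ \sum_tx_t\,\phi(t+j)\ \le\ \phi(n)-20\delta(1-x_T).$$

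So $x_T\ge0.9$. ∎

*Proof of Theorem 10.* For the upper bounds, run steps 2–4 of Algorithm 1 with $h$ in place of $d$ and $F'_s=F_s$. The output has $(h-1)k+1\le hk$ extra nodes and preserves $(W^t)_{SS}$ for $t\le h$. Its error is thus at most $\sum_{t>h}c_t$. In (a) this tail is $e^{-(1+o(1))h\ln h}$, so $h=\lfloor(1+\gamma)\lambda\rfloor$ suffices for small $\epsilon$. In (b), $h=O(\log(1/\epsilon))$ suffices.

For the lower bounds, note that $\eta(\epsilon)=O(\epsilon)$ in both cases.

(a) Here $\Delta_t=c_tw_t$, where $w_t=1-\tau/(t+1)$ is positive, increasing and concave for $t>\tau$. So $w_{t+1}/w_t$ decreases to 1, and $\rho_t=\frac{\tau}{t+1}\cdot\frac{w_{t+1}}{w_t}$ decreases to 0. Moreover $\rho_{t-1}-\rho_t\ge\tau/(t(t+1))$ for $t>\tau+1$. Lemma 11 therefore applies with a fixed $j$ and gives $\delta\ge e^{-(1+o(1))T\ln T}$.

Fix $L=\max(j+1,2b-1)$, then $m$ with $m/(m+L+1)\ge1-\gamma/4$, and put $k_0=4m^2/\gamma$. Take $T=\lceil(1-\gamma/4)\lambda\rceil$. Both $\delta$ and $\min_{1\le t\le T}c_t$ are at least $\epsilon^{1-\gamma/4+o(1)}$. Since $C$ does not depend on $T$, Lemma 4 applies for small $\epsilon$. For $k\ge k_0$ it gives

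$$N(k,\epsilon)\ge T(1-\gamma/2)k-k\ge(1-\gamma)\lambda k,$$

where the last step holds once $\lambda\ge4/\gamma$.

(b) Here $\Delta_t=\kappa_1\beta_1^t+\kappa_2\beta_2^t$, with $\kappa_1,\kappa_2>0$ and distinct $\beta_1,\beta_2\in(0,1)$. Thus

$$\Delta_t(\rho_t-\rho_{t-1})=\frac{\kappa_1\kappa_2(\beta_1-\beta_2)^2(\beta_1\beta_2)^{t-1}}{\Delta_{t-1}}\ge e^{-O(t)}.$$

Lemma 11 applies with $j=0$ and $\delta\ge e^{-O(T)}$. Also $b=1$ and $\min_{1\le t\le T}c_t\ge e^{-O(T)}$. So Lemma 4 applies with $L=m=1$ and some $T=\Omega(\log(1/\epsilon))$. It gives $N(k,\epsilon)\ge T\lfloor k/3\rfloor-k$. ∎

## Conclusions

Among diffusions without gaps, a single sink suffices only for geometric walk lengths. In general, the asymptotic number of extra nodes per terminal is one less than the order of the shortest nonnegative recurrence. The heat kernel and nontrivial mixtures of PageRanks have no exact preservers of bounded size.

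Two questions remain open. We do not know whether $d=\infty$ always forces $N(k)=\infty$ for some $k$; outside the cases of Theorem 2 we prove only superlinear growth. We also do not know whether the limit in Corollary 9 holds for distributions with gaps, a class that includes walks of one fixed length greater than 1.
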